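# WHAT THE DUAL OPERATIONS ON SADDLE FUNCTIONS GENERATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions can be approximated, in the epi/hypo sense, by applying McLinden's dual operations to an arbitrary nonempty family of closed proper concave-convex functions on finite-dimensional spaces. Translations, positive multiples and affine terms are allowed. A function can be approximated if and only if it obeys all the linear inequalities, of a specified form in function values and pairings of points with subgradients, that the family obeys. Every saddle function is obtained if and only if the family violates two explicit two-point inequalities for every choice of their constants. For a class closed under the operations and under limits, the first inequality characterizes the absence of collapsing domains, and the second characterizes the validity of the subdifferential calculus without relative interior conditions. A family of convex functions generates all closed proper convex functions exactly when its Bregman distances are not uniformly comparable with their reverses.

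*2020 Mathematics Subject Classification.* Primary 90C47, 26B25; Secondary 49J35, 49J53.

*Key words and phrases.* Saddle functions, dual operations, extremal convolution, epi/hypo-convergence, functional completeness, Bregman distance.

**Introduction.** Convex and concave-convex models are usually assembled from a few standard functions by adding, changing variables and optimizing some variables away. McLinden [11] showed that, for saddle functions, these steps form two dual pairs of operations on equivalence classes. We ask how far the operations reach. Given a stock of functions, and no limit on the number of auxiliary variables, which functions can be approximated?

There is a simple obstruction. Take finitely many points with subgradients, and record the function values and the pairings of points with subgradients, keeping the concave and convex variables apart. Each operation either preserves these numbers or adds them. Linear inequalities among them are therefore inherited. Theorem 1 says that there is no other obstruction.

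In general, inequalities involving arbitrarily many points are needed (Theorem 5). Two points suffice, however, to decide whether a family generates everything (Theorem 2). The test is tied to two difficulties noted in [11]: the domain of an extremal convolute can collapse, and the relative interior hypotheses cannot be dropped. Among classes closed under the operations and under limits, each difficulty is excluded by one two-point inequality (Theorems 3 and 4). The only such class exhibiting both is the class of all saddle functions. In particular the function $x^y$, a counterexample in [11], generates all saddle functions by itself.

Particular classes preserved by such operations have been studied before. Examples are the conically representable saddle functions of Juditsky and Nemirovski [8], implemented in [14], and the piecewise polyhedral mappings of Li, Rockafellar and Sun [10]. We know of no earlier description of the class generated by an arbitrary family, even of convex functions.

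The closest precedents lie elsewhere. Kwapień [9] characterized subspaces of quotients of $L_p$ by inequalities, and Hernandez [7] extended this to other families of normed spaces. Cohen, Cooper, Creed, Jeavons and Živný [4] described by inequalities what addition and minimization express over a finite set. Yannakakis [17] and Gouveia, Parrilo and Thomas [6] characterized exact lifts of a convex set to a given cone by factorizations of its slack operator. The linear algebra in our proof is akin to theirs. The additional problem here is that the required linear maps need not satisfy any qualification, and the operations are then discontinuous. The inheritance of inequalities is essentially Tellegen's theorem [16], and the encoding of function data by inner products is familiar from [15].

Section 1 states and illustrates the results, and Section 2 proves them.

## 1. Results and discussion

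Our terminology follows [11] and [12]. A *saddle function* here is a closed proper concave-convex function on some $R^m\times R^n$, identified with its equivalence class. We allow $m=0$ or $n=0$, so closed proper convex and concave functions are included. Points are written $z=(x,y)$ and subgradients $w=(p,q)$. Linear maps between these spaces are product maps $A=(A_1,A_2)$.

A *jet* of $K$ is a triple $(z,w,k)$ with $w\in\partial K(z)$ and $k=K(z)$. We call $z$ its *base point*. Jets depend only on the equivalence class, and every point of $\operatorname{ri}\operatorname{dom}K$ is a base point. The triple $(z,w,k)$ is a jet of $K$ exactly when $(w,z,\langle z,w\rangle-k)$ is a jet of $K^*$. For these facts see [12, §37].

We use Theorems 1, 2, 4 and 5 of [11] in the following form. Under the stated condition, each operation below gives a well-defined saddle function with exactly the stated jets. The operation is then called *admissible*.

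| Operation | Condition | Jets of the data | Jets of the result |
|---|---|---|---|
| sum $K_1+K_2$ | $\operatorname{ri}\operatorname{dom}K_1\cap\operatorname{ri}\operatorname{dom}K_2\ne\varnothing$ | $(z,w_i,k_i)$ | $(z,w_1+w_2,k_1+k_2)$ |
| extremal convolute $K_1\square K_2$ | $\operatorname{ri}\operatorname{dom}K_1^*\cap\operatorname{ri}\operatorname{dom}K_2^*\ne\varnothing$ | $(z_i,w,k_i)$ | $(z_1+z_2,w,k_1+k_2)$ |
| composition $KA$ | $\operatorname{range}A\cap\operatorname{ri}\operatorname{dom}K\ne\varnothing$ | $(Au,w,k)$ | $(u,A^*w,k)$ |
| image $AK$ | $\operatorname{range}A^*\cap\operatorname{ri}\operatorname{dom}K^*\ne\varnothing$ | $(z,A^*s,k)$ | $(Az,s,k)$ |

The image is represented by $(u,v)\mapsto\sup_{A_1x=u}\inf_{A_2y=v}K(x,y)$. The convolute is the image of the separable function $K_1(z_1)+K_2(z_2)$ under addition. Moreover $(AK)^*=K^*A^*$ and $(K_1\square K_2)^*=K_1^*+K_2^*$.

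An *elementary modification* replaces $K$ by $cK(\cdot+a)+\ell$, where $c>0$ and $\ell$ is affine. Let $\mathcal K$ be a nonempty family of saddle functions, possibly on different spaces. An *expression* in $\mathcal K$ is built from members of $\mathcal K$ by finitely many admissible operations and elementary modifications. Its *size* is the number of occurrences of members of $\mathcal K$ in it.

We write $K^\nu\to K$ if every jet of $K$ is a limit of jets of $K^\nu$. By Lemma 1 below, this is epi-convergence of the partial conjugates, the notion underlying the epi/hypo-convergence theory of [1]. It implies uniform convergence on compact subsets of $\operatorname{int}\operatorname{dom}K$. Let $\langle\mathcal K\rangle$ be the set of limits of sequences of expressions in $\mathcal K$. Let $\langle\mathcal K\rangle_r$ be the set of limits of expressions of size at most $r$.

The *profile* of triples $(z_i,w_i,k_i)$, $i=0,\dots,N$, where $N\ge1$, is $(P,V,Q)\in R^{2N^2+N}$, given for $1\le i,j\le N$ by

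$$P_{ij}=\langle x_i-x_0,\,p_j-p_0\rangle,\qquad Q_{ij}=\langle y_i-y_0,\,q_j-q_0\rangle,$$

$$V_i=k_i-k_0-\langle w_0,\,z_i-z_0\rangle .$$

A profile of $K$ is the profile of a list of its jets, with repetitions allowed. Let $\Gamma_N(\mathcal K)$ be the closed convex cone generated by the profiles of $N+1$ jets of members of $\mathcal K$. A *law* is a nonstrict homogeneous linear inequality in the entries of a profile. A function or family *obeys* the law if all its profiles of that length satisfy it.

**Theorem 1.** *Let $\mathcal K$ be any nonempty family of saddle functions.*

(i) *Given $N+1$ triples are jets of a single member of $\langle\mathcal K\rangle$ if and only if their profile lies in $\Gamma_N(\mathcal K)$. That member can then be taken in $\langle\mathcal K\rangle_r$ with $r=2N^2+N$.*

(ii) *A saddle function belongs to $\langle\mathcal K\rangle$ if and only if it obeys every law obeyed by $\mathcal K$.*

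Call a nonempty class *stable* if it is closed under admissible operations, elementary modifications and limits. A class defined by laws is stable, as the first step of the proof shows. Thus the stable classes are exactly the classes defined by laws, and $\langle\mathcal K\rangle$ is the smallest one containing $\mathcal K$. In particular, one passage to the limit is enough. The theorem concerns approximation, and makes no assertion about exact representation by a finite expression.

Call $\mathcal K$ *complete* if $\langle\mathcal K\rangle$ contains every saddle function in every dimension. For two jets, $P,V,Q$ are numbers. The subgradient inequalities at $(x_0,y_1)$ and $(x_1,y_0)$ give

$$P\le V\le Q. \tag{1}$$

We single out two ways of strengthening (1):

$$(\mathrm I_\kappa)\quad |P+Q|\le\kappa\,(Q-P),\qquad\qquad (\mathrm B_\varepsilon)\quad V-P\ge\varepsilon\,(Q-P).$$

Here $1\le\kappa<\infty$ and $\varepsilon>0$. For a family to obey one of these laws, the same constant must serve for all its members.

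**Theorem 2.** *A nonempty family of saddle functions is complete if and only if it obeys none of the laws $(\mathrm I_\kappa)$ and none of the laws $(\mathrm B_\varepsilon)$.*

The law $(\mathrm I_\kappa)$ limits the interaction between the two variables. Where $K$ is $C^2$, applying it to nearby points gives

$$K_{xy}[u,v]^2\le(\kappa^2-1)\,|K_{xx}[u,u]|\,K_{yy}[v,v]. \tag{2}$$

For jets of a convex function, put

$$d_{ij}=k_i-k_j-\langle q_j,\,y_i-y_j\rangle\ge0 .$$

These are the Bregman distances, and $(\mathrm B_\varepsilon)$ reads $d_{10}\ge\varepsilon(d_{10}+d_{01})$. This condition occurs as positivity of the symmetry coefficient in [2], and in connection with the engulfing property in Monge–Ampère theory [5].

**Corollary 1.** *Let $\mathcal K$ be a nonempty family of closed proper convex functions, and allow only expressions without concave variables. Every closed proper convex function is a limit of such expressions if and only if there is no constant $M$ such that $d_{01}\le Md_{10}$ for all pairs of jets of all members of $\mathcal K$.*

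The next two theorems give the meaning of each law for the calculus. Let $\delta$ be the convex indicator function of $(-\infty,0]$.

**Theorem 3.** *For a stable class $\mathcal C$ the following are equivalent.*

(a) *$\mathcal C$ obeys some law $(\mathrm I_\kappa)$.*

(b) *$\operatorname{ri}(A\operatorname{dom}K)\subset\operatorname{dom}(AK)$ for every admissible image of a member $K$.*

(c) *$\operatorname{ri}(\operatorname{dom}K_1+\operatorname{dom}K_2)\subset\operatorname{dom}(K_1\square K_2)$ for every admissible convolute of members.*

(d) *The function $xy$ on $R\times R$ is not in $\mathcal C$.*

**Theorem 4.** *For a stable class $\mathcal C$ the following are equivalent.*

(a) *$\mathcal C$ obeys some law $(\mathrm B_\varepsilon)$.*

(b) *$\operatorname{dom}K$ and $\operatorname{dom}K^*$ are affine sets for every member $K$.*

(c) *Whenever two members on the same space have intersecting domains, their sum is well-defined in the sense of* [11] *and $\partial(K_1+K_2)=\partial K_1+\partial K_2$.*

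(d) *Neither the convex function $\delta(y)$ nor the concave function $-\delta(x)$ is in $\mathcal C$.*

Under (b), "ri" may be deleted from all four conditions in the table. Closure under limits matters here: polyhedral convex functions satisfy the sum formula without qualification, and they include $\delta$.

Consider the saddle function with kernel $x^y$ on the open unit square. Its domain is not affine, so by Theorems 1 and 4 it obeys no $(\mathrm B_\varepsilon)$. As $(x,y)\to(1,1)$ we have $K_{xx},K_{yy}\to0$ and $K_{xy}\to1$, so by (2) it obeys no $(\mathrm I_\kappa)$. Hence it is complete. Similarly, by Corollary 1, each one of

$$e^t,\qquad t\log t,\qquad \sqrt{1+t^2},\qquad \max(t,0)^2$$

generates all closed proper convex functions, because its domain or that of its conjugate is not affine. Polynomials of bounded degree behave in the opposite way.

**Corollary 2.** *For each $d$, the polynomials of degree at most $d$ that are concave-convex on the whole space, in any number of variables, obey a common law $(\mathrm B_\varepsilon)$. In particular $|y|$ is not a limit of expressions in them.*

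The last theorem shows that no fixed number of points suffices in Theorem 1(ii).

**Theorem 5.** *For each $N\ge2$ there are a finite family $\mathcal K$ of smooth convex functions on $R^{N+1}$ and a smooth convex function $L\notin\langle\mathcal K\rangle$ that obeys every law of $\mathcal K$ involving at most $N$ jets.*

## 2. Proofs

Lemma 1 collects facts about convergence. Lemma 2, the main step, transfers jets along linear maps that need not be admissible. Theorem 1 follows from it, and the other results follow from Theorem 1. A number such as (37.5) refers to the theorem or corollary so numbered in [12].

Two symmetries will be used. The first is conjugation. It preserves convergence, and carries expressions in $\mathcal K$ to expressions of the same size in $\mathcal K^*=\{K^*:K\in\mathcal K\}$. On two-jet profiles it acts by $(P,V,Q)\mapsto(P,P+Q-V,Q)$, exactly as reversing the two jets does. The second is the *reflection* $K(x,y)\mapsto-K(y,x)$. It commutes with the operations and with limits, and acts by $(P,V,Q)\mapsto(-Q,-V,-P)$. Both symmetries therefore preserve obedience to $(\mathrm I_\kappa)$ and to $(\mathrm B_\varepsilon)$.

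The *parent* of $K$ is the function $F$ defined by the first of the formulas

$$F(x,q)=\sup_y\{\langle y,q\rangle-K(x,y)\},\qquad F^*(-p,y)=\sup_x\{K(x,y)-\langle x,p\rangle\}.$$

By (34.2), saddle functions correspond in this way one-to-one to closed proper convex functions. By (37.5), $(z,w,k)$ is a jet of $K$ exactly when $(-p,y)\in\partial F(x,q)$ and $k=\langle y,q\rangle-F(x,q)$. The relation $(x,y)\mapsto(-p,q)$ is maximal monotone (37.5.2).

Call $(z,w,\alpha,\beta)$ an *estimate* for $K$ if

$$K(x,\cdot)\ge\langle q,\cdot\rangle+\alpha\quad\text{and}\quad K(\cdot,y)\le\langle p,\cdot\rangle+\beta .$$

This means $F(x,q)\le-\alpha$ and $F^*(-p,y)\le\beta$, so the estimates for $K$ form a convex set. For any triple $j=(z,w,k)$ put

$$\hat\jmath=(z,\,w,\,k-\langle y,q\rangle,\,k-\langle x,p\rangle).$$

If $j$ is a jet of $K$, then $\hat\jmath$ is an estimate for $K$.

**Lemma 1.** *Let $K^\nu$ and $K$ be saddle functions on one space, with parents $F^\nu$ and $F$.*

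(i) *$K^\nu\to K$ if and only if $F^\nu$ epi-converges to $F$. In that case any jets $(z^\nu,w^\nu,k^\nu)$ of $K^\nu$ for which $(z^\nu,w^\nu)$ converges tend to a jet of $K$. Also $K^\nu\to K$ uniformly on compact subsets of $\operatorname{int}\operatorname{dom}K$.*

(ii) *If some sequence of jets of $K^\nu$ converges, then a subsequence of $K^\nu$ converges to a saddle function.*

(iii) *If estimates for $K^\nu$ converge to $\hat\jmath$, then $j$ is a limit of jets of $K^\nu$.*

Epi-convergence is metrizable [13, Theorem 7.58]. Hence $\langle\mathcal K\rangle$ and $\langle\mathcal K\rangle_r$ are closed under limits.

**Proof of Lemma 1.** (i) Attouch's theorem [13, Theorem 12.35] states that $F^\nu$ epi-converges to $F$ exactly when the graphs of $\partial F^\nu$ converge to that of $\partial F$ and the values converge correctly along one convergent sequence in these graphs.

Suppose $K^\nu\to K$. Every point of the graph of $\partial F$ is then a limit of points of the graphs of $\partial F^\nu$, with convergent values. Every cluster point of those graphs is monotonically related to $\partial F$, and so lies in its graph by maximality. Thus $F^\nu$ epi-converges to $F$.

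Conversely, epi-convergence gives convergence of the graphs. Let $b^\nu\in\partial F^\nu(a^\nu)$ and $(a^\nu,b^\nu)\to(a,b)$. Then $\liminf F^\nu(a^\nu)\ge F(a)$. Choose $\tilde a^\nu\to a$ with $F^\nu(\tilde a^\nu)\to F(a)$. Since

$$F^\nu(a^\nu)\le F^\nu(\tilde a^\nu)+\langle b^\nu,a^\nu-\tilde a^\nu\rangle,$$

we obtain $F^\nu(a^\nu)\to F(a)$. This proves the assertions about jets.

Finally let $z^\nu\to z\in\operatorname{int}\operatorname{dom}K$. Take jets of $K$ based at the vertices of a simplex surrounding $z$, and approximate them by jets of $K^\nu$. For large $\nu$ the approximating simplex contains a ball of fixed radius about $z^\nu$. Hence $K^\nu$ has a jet $(z^\nu,w^\nu,k^\nu)$, and monotonicity against the vertex jets bounds $w^\nu$. Passing to subsequences in the preceding assertion gives $k^\nu\to K(z)$. This yields the uniform convergence.

(ii) A subsequence of $F^\nu$ epi-converges to a lower semicontinuous convex function [13, Theorems 7.6 and 7.17]. The convergent jets give the limit an affine minorant and a point where it is finite. It is therefore a parent, and (i) applies.

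(iii) Let the estimates be $(z^\nu,w^\nu,\alpha^\nu,\beta^\nu)$, and let $j=(z,w,k)$. The gap in Fenchel's inequality for $F^\nu$ at $(x^\nu,q^\nu)$ and $(-p^\nu,y^\nu)$ is at most

$$\eta_\nu=\beta^\nu-\alpha^\nu+\langle x^\nu,p^\nu\rangle-\langle y^\nu,q^\nu\rangle,$$

and $\eta_\nu\to0$. By the Brøndsted–Rockafellar theorem [3], moving each of these two points by at most $\sqrt{\eta_\nu}$ gives a point of the graph of $\partial F^\nu$. So $K^\nu$ has a jet $(\tilde z,\tilde w,\tilde k)$, depending on $\nu$, with $(\tilde z,\tilde w)\to(z,w)$. Now

$$\tilde k+\langle\tilde p,x^\nu-\tilde x\rangle\ge K^\nu(x^\nu,\tilde y)\ge\langle q^\nu,\tilde y\rangle+\alpha^\nu\to k,$$

$$\tilde k+\langle\tilde q,y^\nu-\tilde y\rangle\le K^\nu(\tilde x,y^\nu)\le\langle p^\nu,\tilde x\rangle+\beta^\nu\to k .$$

Hence $\tilde k\to k$. ∎

**Lemma 2.** *Let $K\in\langle\mathcal K\rangle_r$ have the jet $(0,0,0)$, and let $A$ be any product linear map.*

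(i) *If $(Au_i,w_i,k_i)$ are finitely many jets of $K$, then some member of $\langle\mathcal K\rangle_r$ has the jets $(u_i,A^*w_i,k_i)$.*

(ii) *If $(z_i,A^*s_i,k_i)$ are finitely many jets of $K$, then some member of $\langle\mathcal K\rangle_r$ has the jets $(Az_i,s_i,k_i)$.*

**Proof of Lemma 2.** We include the zero jet in each list. Since $0\in\operatorname{dom}K$, the affine hull of $\operatorname{dom}K$ equals its span and is a product subspace.

*Step 1.* We prove (i) under the assumption

$$\operatorname{span}\operatorname{dom}K+\operatorname{range}A\ \text{ is the whole space.} \tag{3}$$

Let $K^\nu\to K$ be expressions of size at most $r$. Fix $c=(c',c'')\in\operatorname{ri}\operatorname{dom}K$. Choose finitely many jets $g_l$ of $K$ such that the convex hull of their base points is a neighborhood of $c$ in $\operatorname{span}\operatorname{dom}K$. Choose jets $g_l^\nu\to g_l$ of $K^\nu$, and let $S^\nu$ be the convex hull of their base points.

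Let $\pi$ be the orthogonal projection onto $(\operatorname{range}A)^\perp$. By (3) there is $\rho>0$ such that, for large $\nu$, the set $\pi S^\nu$ contains the closed ball of radius $\rho$ about $\pi c$ in that subspace.

Write $j_i=(Au_i,w_i,k_i)$, and choose jets $j_i^\nu\to j_i$ of $K^\nu$ with base points $z_i^\nu$. Since $\pi z_i^\nu\to0$, we can choose $\theta=\theta_\nu\to0$ in $(0,1)$ with $|\pi z_i^\nu|\le\rho\theta$ for all $i$ and all large $\nu$. Put

$$L^\nu(u)=K^\nu(Au+\theta c).$$

The set $\pi(\operatorname{dom}K^\nu)$ contains $(1-\theta)\pi z_i^\nu+\theta\,\pi S^\nu$, which is a neighborhood of $\theta\pi c$. By (6.6), the affine set $\theta c+\operatorname{range}A$ therefore meets $\operatorname{ri}\operatorname{dom}K^\nu$. So $L^\nu$ is an expression of size at most $r$.

Choose $a_i^\nu\in S^\nu$ with $\pi a_i^\nu=\pi c-\theta^{-1}(1-\theta)\pi z_i^\nu$. The point $(1-\theta)z_i^\nu+\theta a_i^\nu-\theta c$ lies in $\operatorname{range}A$ and tends to $Au_i$. We may therefore write it as $Au_i^\nu$ with $u_i^\nu\to u_i$.

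Form the corresponding convex combination of the estimates $\hat\jmath_i^{\,\nu}$ and $\hat g_l^{\,\nu}$. It is an estimate

$$(Au_i^\nu+\theta c,\ w_i^\nu,\ \alpha_i^\nu,\ \beta_i^\nu)$$

for $K^\nu$, and it tends to $\hat\jmath_i$. By substitution,

$$\bigl(u_i^\nu,\ A^*w_i^\nu,\ \alpha_i^\nu+\theta\langle q_i^\nu,c''\rangle,\ \beta_i^\nu+\theta\langle p_i^\nu,c'\rangle\bigr)$$

is an estimate for $L^\nu$. Its limit is $\hat h_i$, where $h_i=(u_i,A^*w_i,k_i)$. By Lemma 1(iii), each $h_i$ is a limit of jets of $L^\nu$. By Lemma 1(ii) and (i), a subsequence of $L^\nu$ converges to a function having all the jets $h_i$.

*Step 2.* Apply Step 1 to $K^*$, $A^*$ and $\mathcal K^*$. This proves (ii) whenever $\operatorname{span}\operatorname{dom}K^*+\operatorname{range}A^*$ is the whole space.

*Step 3.* We prove (i) in general. Put $Z=\operatorname{span}\operatorname{dom}K+\operatorname{range}A$. Let $\Pi$ be the orthogonal projection onto $Z$, regarded as a map into $Z$, so that $\Pi^*$ is the inclusion.

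Since $\operatorname{dom}K\subset Z$, adding a vector of $Z^\perp$ to the subgradient in a jet gives another jet. Applied to the zero jet, this shows $Z^\perp\subset\operatorname{dom}K^*$, so Step 2 applies to $\Pi$. It also shows that $(z,\Pi^*\Pi w,k)$ is a jet whenever $(z,w,k)$ is one.

Add to the given list finitely many jets whose base points span $\operatorname{span}\operatorname{dom}K$. Step 2 gives $K'\in\langle\mathcal K\rangle_r$ on $Z$ having the jet $(z,\Pi w,k)$ for each $(z,w,k)$ in the enlarged list. The function $K'$ and the map $A$ into $Z$ satisfy (3). Step 1 now gives a function with the jets $(u_i,A^*\Pi w_i,k_i)=(u_i,A^*w_i,k_i)$.

This proves (i), and (ii) follows by conjugation. ∎

**Proof of Theorem 1.** By the table in §1, each profile of an admissible composition or image of $K$ is a profile of $K$. Each profile of an admissible sum or convolute is a sum of profiles of the two terms. An elementary modification multiplies profiles by $c$, and a profile of a limit is a limit of profiles. Hence laws are preserved by all these steps, and all profiles of members of $\langle\mathcal K\rangle$ lie in the cones $\Gamma_N(\mathcal K)$. This gives necessity in both parts.

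Now let $(z_i,w_i,k_i)$, $i=0,\dots,N$, have profile $G=(P,V,Q)\in\Gamma_N(\mathcal K)$. An elementary modification reduces the problem to the case where the triple with index $0$ is zero. Define the *standard triples* of $G$ on $R^N\times R^N$ to be the zero triple together with

$$\bigl((e_i,e_i),\ (Pe_i,Qe_i),\ V_i\bigr),\qquad i=1,\dots,N,$$

where the $e_i$ are the coordinate vectors. If $A$ is defined by $A_1e_i=x_i$ and $A_2e_i=y_i$, then

$$A(e_i,e_i)=z_i,\qquad A^*w_i=(Pe_i,Qe_i),\qquad k_i=V_i. \tag{4}$$

Put $r=2N^2+N$. By Carathéodory's theorem, $G=\lim G^\nu$, where each $G^\nu$ is a sum of at most $r$ positive multiples of profiles of members of $\mathcal K$. Let $H^\nu$ be the separable sum of the corresponding multiples of those members. It is an expression of size at most $r$, obtained by composing with projections and adding. Concatenating jets shows that $G^\nu$ is a profile of $H^\nu$.

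Normalize the initial jet of $H^\nu$ to zero, and apply Lemma 2(i) with the map (4) formed from its jets. We obtain $K^\nu\in\langle\mathcal K\rangle_r$ on the fixed space $R^N\times R^N$ having the standard triples of $G^\nu$ as jets. By Lemma 1, a subsequence converges to some $K\in\langle\mathcal K\rangle_r$ having the standard triples of $G$ as jets. Apply Lemma 2(ii) to $K$ with the map (4) formed from the given triples. This proves (i).

Finally, suppose $L$ obeys all laws of $\mathcal K$. By the separation theorem, its profiles lie in the cones $\Gamma_N(\mathcal K)$. Let $j_0,j_1,\dots$ be dense in the set of jets of $L$. By (i), some $L_N\in\langle\mathcal K\rangle$ has the jets $j_0,\dots,j_N$. Then $L_N\to L$, so $L\in\langle\mathcal K\rangle$. ∎

**Lemma 3.** (i) *If $\mathcal K$ obeys no $(\mathrm I_\kappa)$, then $xy\in\langle\mathcal K\rangle$, and $\Gamma_1(\mathcal K)$ contains the line spanned by $(1,1,1)$.*

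(ii) *If $(0,0,1)\in\Gamma_1(\mathcal K)$, then $\langle\mathcal K\rangle$ contains all closed proper convex functions. If $(-1,-1,0)\in\Gamma_1(\mathcal K)$, it contains all closed proper concave functions.*

**Proof of Lemma 3.** (i) Take profiles violating $(\mathrm I_\kappa)$ with $\kappa\to\infty$, scaled so that $|P+Q|=2$. By (1), a subsequence converges to $(\sigma,\sigma,\sigma)$ with $\sigma=\pm1$. By Theorem 1(i), some $K\in\langle\mathcal K\rangle$ on $R\times R$ has the zero jet and the jet $((1,\sigma),(\sigma,1),\sigma)$. Thus, for all $x$ and $y$,

$$K(0,y)\ge0,\qquad K(1,y)\ge y,\qquad K(x,0)\le0,\qquad K(x,\sigma)\le\sigma x .$$

Concavity gives $K(x,y)\ge xy$ for $0\le x\le1$. Convexity gives $K(x,y)\le xy$ for $y$ between $0$ and $\sigma$. So $K$ has all the jets of $xy$ over a square.

By translation and scaling, every profile of $xy$ is a positive multiple of one based in that square. Hence $xy\in\langle\mathcal K\rangle$ by Theorem 1. The profiles of $xy$ include $\pm(1,1,1)$.

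(ii) By Theorem 1(i), some convex $f\in\langle\mathcal K\rangle$ on $R$ has the jets $(-1,0,0)$ and $(0,1,0)$. Then $f\ge0$, $f=0$ on $[-1,0]$, and $[0,1]\subset\partial f(0)$. The jets of $\delta$ are the triples $(y,q,0)$ with $y\le0\le q$ and $yq=0$. Finitely many of them, once scaled down, are jets of $f$. So all profiles of $\delta$ lie in the cones $\Gamma_N(\mathcal K)$.

The profile of $N+1$ jets of any convex function depends linearly on the matrix $(d_{ij})$, since

$$P=0,\qquad V_i=d_{i0},\qquad Q_{ij}=d_{i0}+d_{0j}-d_{ij}.$$

That matrix is nonnegative with zero diagonal. For $a\ne b$, take jets of $\delta$ with $y_a=-1$, $q_b=1$ and all other entries zero. Their matrix has the single nonzero entry $d_{ab}=1$. Every profile of a convex function is therefore a nonnegative combination of profiles of $\delta$, and Theorem 1(ii) applies.

The concave case follows by reflection and by reversing the two jets. ∎

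**Proof of Theorem 2.** The function $xy$ has the profile $(1,1,1)$, which violates every $(\mathrm I_\kappa)$. The function $\delta(y)$ has the profile $(0,0,1)$, which violates every $(\mathrm B_\varepsilon)$. So a complete family obeys none of these laws.

Conversely, suppose $\mathcal K$ obeys none of them. Then $\Gamma_1(\mathcal K)$ contains points with $Q-P=1$ and $V-P\to0$. By Lemma 3(i) we may subtract $P(1,1,1)$ from each. Hence $(0,0,1)\in\Gamma_1(\mathcal K)$. By Lemma 3, $\langle\mathcal K\rangle$ contains $xy$ and all closed proper convex functions.

Take any profile of any saddle function $L$ on $R^m\times R^n$. Normalize the initial jet to zero, and let $F$ be the resulting parent. Write

$$(P,V,Q)=(P,\ \operatorname{diag}P,\ P^T)+(0,\ V-\operatorname{diag}P,\ Q-P^T).$$

The first term is the profile of $\langle x,y\rangle$ on $R^m\times R^m$ at the points $(x_i,p_i)$, so it is a sum of profiles of $xy$. The second is the profile of the jets

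$$\bigl((-p_i,y_i),\ (x_i,q_i),\ k_i-\langle x_i,p_i\rangle\bigr)$$

of the convex function $F^*$. Both terms lie in $\Gamma_N(\mathcal K)$. Theorem 1(ii) gives $L\in\langle\mathcal K\rangle$. ∎

**Proof of Corollary 1.** For convex data, use $R^0\times R^N$ for the standard triples. The proofs of Lemma 2, Theorem 1 and the convex case of Lemma 3(ii) then introduce no concave variables.

If $M$ exists, then $d_{01}\le Md_{10}$ is a law of $\mathcal K$ that $\delta$ violates. If no $M$ exists, then $(0,0,1)$ is a limit of positive multiples of the profiles $(0,\,d_{10},\,d_{10}+d_{01})$, and Lemma 3(ii) applies. ∎

**Proof of Theorem 3.** Since a convolute is an image of a separable function, (b) implies (c). If $xy\in\mathcal C$, then $-xy\in\mathcal C$. As observed in [11], their convolute is admissible and has domain $\{0\}$. So (c) implies (d). Lemma 3(i) shows that (d) implies (a).

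Assume (a). Let $K\in\mathcal C$, put $M=K^*$, and write $\operatorname{dom}M=C\times D$. Then $M$ obeys $(\mathrm I_\kappa)$. For $x\in\operatorname{ri}C$, the function $M(x,\cdot)$ is closed proper convex with domain $D$ (34.3). Fix $\bar y\in\operatorname{ri}D$. By (8.5), its recession function is

$$\sigma_x(e)=\lim_{\tau\to\infty}M(x,\bar y+\tau e)/\tau .$$

We claim that $\sigma_x$ does not depend on $x\in\operatorname{ri}C$. If the ray $\bar y+\tau e$ leaves $D$, then $\sigma_x(e)=+\infty$ for all such $x$. Otherwise, take $x_0,x_1\in\operatorname{ri}C$ and put

$$h(s,t)=M(x_0+s(x_1-x_0),\ \bar y+te).$$

This is an admissible composition of a translate of $M$, so it obeys $(\mathrm I_\kappa)$. It is finite on $I\times[0,\infty)$ for some open interval $I\supset[0,1]$. The function $\varphi(s)=\lim_{\tau\to\infty} h(s,\tau)/\tau$ is concave on $I$ with values in $(-\infty,+\infty]$. Hence it is either identically $+\infty$ or finite.

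Suppose $\varphi$ is finite and nonconstant. Choose points of differentiability $s_0<s_1$ with $\varphi'(s_0)\ne0$, and take jets of $h$ at $(s_0,\tau)$ and $(s_1,2\tau)$. As $\tau\to\infty$, convexity in $t$ gives $q_i\to\varphi(s_i)$. By (24.5), $p_0/\tau\to\varphi'(s_0)$ and $p_1/\tau\to2\varphi'(s_1)$. Therefore

$$P/\tau\to(s_1-s_0)\bigl(2\varphi'(s_1)-\varphi'(s_0)\bigr),\qquad Q/\tau\to\varphi(s_1)-\varphi(s_0).$$

Divide these limits by $s_1-s_0$ and let $s_1\downarrow s_0$. Both quotients tend to $\varphi'(s_0)\ne0$, contradicting $(\mathrm I_\kappa)$. This proves the claim. Write $\sigma$ for the common recession function.

By (37.2), the support function of $\operatorname{dom}_2M^*=\operatorname{dom}_2K$ is $\sup_{x\in\operatorname{ri}C}\sigma_x=\sigma$. Apply the same theorem to $MA^*=(AK)^*$, using (6.7) and (9.5). The support function of $\operatorname{dom}_2(AK)$ is then $\sigma\circ A_2^*$, which is also that of $A_2\operatorname{dom}_2K$. These two convex sets therefore have the same relative interior. Reflection gives the same conclusion for the first factors, and (b) follows. ∎

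**Proof of Theorem 4.** *(a) implies (b).* Let $K$ obey $(\mathrm B_\varepsilon)$. Take $(\bar x,\bar y)\in\operatorname{ri}\operatorname{dom}K$ and a vector $e$ parallel to $\operatorname{aff}\operatorname{dom}_2K$. The closed convex function $f(t)=K(\bar x,\bar y+te)$ is an admissible composition of a translate of $K$. So it obeys $(\mathrm B_\varepsilon)$, and it is finite near $0$. After subtracting an affine function we may assume that it has the zero jet. Then

$$f(t)\ge\varepsilon tq\qquad\text{for all } q\in\partial f(t). \tag{5}$$

Suppose $b=\sup\operatorname{dom}f<\infty$. By (5) and Gronwall's inequality, $f$ and its slopes are bounded on $[b/2,b)$. Hence $f(b)$ is finite and $\partial f(b)$ contains all large numbers. This contradicts (5) at $t=b$. So $\operatorname{dom}_2K$ is affine. Reflection and conjugation give the rest of (b).

*(b) implies (c).* Affine sets equal their relative interiors, so [11, Theorem 1] applies.

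*(c) implies (d).* If $\delta(y)\in\mathcal C$, then by Lemma 3(ii) the class contains $-\sqrt y$ on $[0,\infty)$ and $-\sqrt{-y}$ on $(-\infty,0]$. For these two functions the sum formula fails at $0$. The case of $-\delta(x)$ follows by reflection.

*(d) implies (a).* Suppose (d) holds but $\mathcal C$ obeys no $(\mathrm B_\varepsilon)$. Since $\mathcal C$ is not complete, it obeys some $(\mathrm I_\kappa)$ by Theorem 2. The section $Q-P=1$ of $\Gamma_1(\mathcal C)$ is therefore compact, and $V-P$ has infimum $0$ on it. Hence

$$J=\{P:(P,P,P+1)\in\Gamma_1(\mathcal C)\}$$

is nonempty and compact. By (d) and Lemma 3(ii), $J$ contains neither $0$ nor $-1$. We obtain a contradiction by showing that $J$ is open.

Let $P\in J$ and $Q=P+1$, so that $P$ and $Q$ are nonzero. By Theorem 1(i), some $K\in\mathcal C$ on $R\times R$ has the zero jet and the jet $((1,1),(P,Q),P)$. Thus

$$K(0,y)\ge0,\qquad K(1,y)\ge P+Q(y-1),\qquad K(x,1)\le Px .$$

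By concavity, $K(t,y)\ge tP+tQ(y-1)$ for $0\le t\le1$. So $K$ has the jets

$$b_t=((t,1),\ (P,tQ),\ tP),\qquad 0\le t\le1 .$$

By Minty's theorem [13, Theorem 12.15], the map $(z,w)\mapsto(x-p,\,y+q)$ is a bijection of the graph of $\partial K$ onto $R^2$ with Lipschitz inverse. Perturb the image of $b_{1/2}$ by $(0,\theta)$. This gives a jet

$$j=\bigl((\tfrac12+\xi,\ 1+\eta),\ (P+\mu,\ \tfrac12Q+\rho),\ k\bigr)$$

with $\xi=\mu$, $\eta+\rho=\theta$, and $\xi,\eta,\mu,\rho=O(|\theta|)$.

For the pair $b_t,j$, with $\tau=t-\frac12$, the two pairings are $P'=(\xi-\tau)\mu$ and $Q'=\eta(\rho-\tau Q)$. The law $(\mathrm I_\kappa)$ says that $(\kappa\mp1)Q'-(\kappa\pm1)P'\ge0$. Taking $\tau=\frac12$ and $\tau=-\frac12$, we obtain for both choices of sign

$$\bigl|(\kappa\mp1)Q\eta-(\kappa\pm1)\mu\bigr|\le2\bigl[(\kappa\mp1)\eta\rho-(\kappa\pm1)\xi\mu\bigr]=O(|\theta|)\,(|\eta|+|\mu|).$$

The two linear forms in $(\eta,\mu)$ on the left have determinant $4\kappa Q\ne0$. So $\eta=\mu=0$ when $\theta$ is small. Then $\xi=0$, $\rho=\theta$ and $k=K(\frac12,1)=\frac12P$.

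The zero jet and $j$ now have the profile $\frac12(P,P,Q+2\theta)$. Hence $P/(1+2\theta)\in J$ for all small $\theta$ of either sign. Since $P\ne0$, the point $P$ is interior to $J$. ∎

**Proof of Corollary 2.** We may assume $d\ge2$. By restricting to the product of two lines, it suffices to treat polynomials $K$ on $R\times R$ and their jets at $(0,0)$ and $(1,1)$. Adding a combination of $1,x,y,xy$ preserves concave-convexity and changes neither $V-P$ nor $Q-P$. We may therefore assume that $K$ vanishes at the four corners of the unit square. These polynomials form a closed cone in a finite-dimensional space. By compactness, it is enough to show that $V=P$ forces $K=0$.

We have $k_0+q_0\le K(0,1)\le k_1-p_1$, and the outer terms differ by $V-P$. If $V=P$, then $K(0,\cdot)$ and $K(\cdot,1)$ are affine on $[0,1]$, hence on $R$.

The quotient $(K(x,\cdot)-K(0,\cdot))/x$ is convex for $x>0$ and concave for $x<0$. So $K_x(0,\cdot)$ is affine. The function

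$$K(x,y)-K(0,y)-xK_x(0,y)$$

is nonpositive, and convex in $y$ on all of $R$. Hence it is independent of $y$. At $y=1$ it is affine in $x$. Thus $K$ is a combination of $1,x,y,xy$, and so $K=0$.

The last assertion follows from Theorems 1 and 4, since the conjugate of $|y|$ has domain $[-1,1]$. ∎

**Proof of Theorem 5.** Let $e$ be a unit vector in $R^{N+1}$. Let $u_0,\dots,u_N$ be unit vectors in $e^\perp$ with sum zero and $\langle u_k,u_l\rangle=-1/N$ for $k\ne l$. Let $H_l$ be the symmetric matrix with eigenvalue $2$ on $e+u_l$, eigenvalue $\frac12$ on $e-u_l$, and eigenvalue $1$ on their orthogonal complement.

Put $S_k=eu_k^T+u_ke^T$ and $R_k=I-\theta S_k$. For small $\theta>0$ we have, in the sense of positive definiteness,

$$\tfrac12R_k<H<2R_k\qquad\text{for }H=I\text{ and for }H=H_l,\ l\ne k. \tag{6}$$

Indeed, $H_l-\frac12I$ and $2I-H_l$ are positive semidefinite, with kernels spanned by $e-u_l$ and $e+u_l$ respectively. On these vectors the quadratic form of $S_k$ takes the values $2/N$ and $-2/N$.

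Choose a smooth $\chi:R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\gamma>0$ put

$$g_l(y)=\tfrac12\,\chi(\gamma\log|y|)\,\langle(H_l-I)y,y\rangle,\qquad g_l(0)=0 .$$

This function is smooth, is supported in the unit ball, and is quadratic near $0$. Its Hessian is $\chi(\gamma\log|y|)(H_l-I)+O(\gamma)$, uniformly in $y$. Define

$$L(y)=\tfrac12|y|^2+\sum_{l=0}^Ng_l(y-3le).$$

Let $L_k$ be the same function with the term $l=k$ omitted, and let $\mathcal K=\{L_0,\dots,L_N\}$. By (6), for small $\gamma$ there is $\lambda\in(1,2)$ such that

$$\lambda^{-1}R_k\le\nabla^2L_k\le\lambda R_k$$

everywhere, for every $k$.

Any $N$ points miss one of the $N+1$ disjoint supports, and near those points $L$ agrees with the corresponding $L_k$. Hence $L$ is convex, and it obeys every law of $\mathcal K$ involving at most $N$ jets.

Now take $N+1$ pairs of jets. Let $Y_l$ and $Z_l$ be the differences of their points and of their gradients, and let a bar denote the average over $l$. We claim that $\mathcal K$ obeys the law

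$$\langle\bar Y,\bar Z\rangle\le\frac{c}{N+1}\sum_{l=0}^N\langle Y_l,Z_l\rangle,\qquad c=\frac{\lambda+\lambda^{-1}+2}{4}<\frac98. \tag{7}$$

To check this for $L_k$, change variables so that $R_k=I$. Then $Z_l=HY_l$ for an averaged Hessian $H$ with spectrum in $[\lambda^{-1},\lambda]$. Hence $|Y_l+Z_l|^2\le4c\langle Y_l,Z_l\rangle$. Also

$$4\langle\bar Y,\bar Z\rangle\le|\bar Y+\bar Z|^2\le\frac1{N+1}\sum_l|Y_l+Z_l|^2 .$$

Together these give (7).

For $L$, take the $l$th pair at the points $3le$ and $3le+t(3e-u_l)$, with $t>0$ small. Then $Y_l=t(3e-u_l)$ and $Z_l=H_lY_l=t(3e+u_l)$. Thus $\langle Y_l,Z_l\rangle=8t^2$, while $\langle\bar Y,\bar Z\rangle=9t^2$. So $L$ violates (7), and $L\notin\langle\mathcal K\rangle$ by Theorem 1. ∎
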